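\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{exam}{Example}[section]
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{^{\top}}

\begin{document}

\begin{center}
{\Large\bf On the Exact Asymptotic Loss Ratio of Nested Least Squares Model Averaging in Regression and Autoregression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\small ABSTRACT}
We determine how far averaging of nested least squares fits falls short of the weights that minimize the realized loss. Suppose that the minimal risk $\xi_n$ diverges, the errors are i.i.d.\ with more than four moments, their variance is adequately estimated, and either the errors are normal or the leverages vanish. For an arbitrary mean, the loss ratio of Mallows model averaging over the full simplex is then asymptotic to $(\xi_n+H_n)/(\xi_n-\Delta_n)$. Both corrections come from one Brownian functional, evaluated at the model dimensions and at the squared biases. This gives a necessary and sufficient condition for asymptotic loss optimality. The factor $\xi_n/(\xi_n-\Delta_n)$ is asymptotically between $1$ and $2$. A modified criterion attains it, and under normal errors no weight choice improves on it locally uniformly. The results extend to causal invertible ARMA processes with a nontrivial moving average part, approximated by autoregressions whose maximal order grows faster than $\log n$ and more slowly than $n^{1/5}$. For every such process, Mallows averaging is not loss optimal, and no weights are both loss and risk optimal.

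\section{Introduction}\label{sec:intro}

Model averaging replaces the choice of one regression by a weighted combination of several. Since \citet{hansen} proposed Mallows model averaging (MMA), the standard justification of a weight choice has been asymptotic loss optimality: its loss, divided by the smallest loss over all weights, tends to one. Hansen proved this for nested models whenever the minimal risk $\xi_n$ diverges, but he confined the weights to a fixed finite grid. \citet{wan}, \citet{zhang} and \citet{ply} removed the grid at the price of further sufficient conditions. These works leave open which conditions are needed, what the ratio is without them, and whether another method could do better.

\citet{xz} found that the grid matters when a true model of fixed dimension is a candidate. A weight of order $n^{-1/2}$ on an under-fitted model can cancel part of the estimation error. The true model is therefore not loss optimal, although it is risk optimal. In their results the effect disappears when the true dimension diverges.

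Our starting point is that this saving does not require a true model, and that it can be collected once for every order of magnitude of the bias. When the coefficients decay exponentially, the number of such orders is proportional to the number of parameters worth estimating. The saving is then a fixed fraction of the loss. We obtain four results.

First, we find the exact asymptotic loss ratio of MMA (Theorem \ref{thm:main}). We assume $\xi_n\to\infty$, i.i.d.\ errors with more than four moments, a standard condition on the variance estimator, and normal errors or vanishing leverages. The mean and the nested family are otherwise arbitrary. MMA is loss optimal if and only if the model dimensions and the squared biases above $\xi_n$ occupy $o(\xi_n)$ dyadic scales.

Second, under the same conditions, all risk optimal weights have the same asymptotic loss ratio, which is at most $2$, and a small change to the Mallows penalty attains it (Theorem \ref{thm:trade}). Under normal errors, no data-driven weights achieve a smaller ratio over a local neighborhood of the mean (Theorem \ref{thm:lower}).

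Third, for regularly decaying biases, this ratio is $1$ under subexponential decay, an explicit constant in $(1,2)$ under exponential decay, and $2$ under superexponential decay (Theorem \ref{thm:exp}).

Fourth, the theory carries over to autoregressions of maximal order $o(n^{1/5})$ when the largest one has negligible bias (Theorem \ref{thm:ar}). \citet{shibata} showed that AIC selects the order efficiently for Gaussian ARMA processes of infinite autoregressive order. In our range of orders, the analogous loss statement for Mallows averaging fails for every causal invertible process of this kind (Corollary \ref{cor:arma}).

Section \ref{sec:setup} fixes notation, and Section \ref{sec:exist} discusses earlier work. Section \ref{sec:main} states the general results. Section \ref{sec:apps} treats exponential decay and autoregressions, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

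\section{Least Squares Model Averaging}\label{sec:setup}

We observe $y=\mu+e\in\mathbb R^n$. The errors $e_i$ are i.i.d.\ from a fixed law with mean zero and variance $\sigma^2>0$. There are $M=M_n$ nested linear models with deterministic covariates, dimensions $1\le k_1<\dots<k_M$, and orthogonal projections $P_1,\dots,P_M$. The mean and the models may change with $n$, and no model has to contain $\mu$. The squared biases
\[
b_m=\|(I-P_m)\mu\|^2
\]
are nonincreasing in $m$. For $w$ in the unit simplex $\cW_n\subset\mathbb R^M$, let $P(w)=\sum_m w_mP_m$. The loss is $L_n(w)=\|\mu-P(w)y\|^2$. Its expectation is the risk
\begin{equation}\label{eq:risk}
R_n(w)=\sum_{m,l}w_mw_l\{b_m\wedge b_l+\sigma^2(k_m\wedge k_l)\};
\end{equation}
see \citet{hansen}. Put $\xi_n=\min_{\cW_n}R_n$ and $L_n^*=\min_{\cW_n}L_n$. Random weights $\tilde w$ are \emph{asymptotically loss optimal} if $L_n(\tilde w)/L_n^*\to_p1$, and \emph{asymptotically risk optimal} if $R_n(\tilde w)/\xi_n\to_p1$. We often omit the word ``asymptotically''.

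Given a variance estimator $\hat\sigma^2$, the MMA weights $\hat w$ minimize
\[
\cC_n(w)=\|y-P(w)y\|^2+2\hat\sigma^2\sum_mw_mk_m
\]
over $\cW_n$. We also use the weights $\check w$ that minimize $\cC_n(w)+2\hat\sigma^2\sum_mw_mk_m^{2/3}$. A slightly inflated penalty is a familiar device in blockwise shrinkage \citep{ct}.

\section{Existing Results and Discussion}\label{sec:exist}

\subsection{Review of the Existing Results}

For continuous weights and general candidates, \citet{zhang} obtains loss optimality when $M^2=o(\xi_n)$. For nested candidates and sub-Gaussian errors, \citet{ply} require $\psi_n=o(\xi_n)$; see also \citet[Section 4.4]{xz}. Up to constants, $\psi_n$ is $(1+\log M)^2$ times the smaller of two quantities: $M$, and one plus the sum of the relative increments of the sequences $k_m$ and $b_m-b_M$. \citet{peng25} proves risk bounds under four moments, and \citet{peng26} obtains minimax rates for convex aggregation. \citet{cy} compare the optimal risks of selection and averaging.

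\citet{xz} assume that one candidate is true. They show that loss optimality fails for MMA when the model dimensions are fixed, and for a $\log n$ penalty when the true dimension is fixed. They also give sufficient conditions for optimality when the true dimension diverges, and list time series among the open directions. The use of very small weights on biased models, on which our analysis of $L_n^*$ rests, comes from their Lemma 1.

\subsection{Discussion on the Existing Results}

These results suggest two questions.
\begin{itemize}
\item[Q1.] Is $\xi_n\to\infty$ enough for MMA to be loss optimal on the whole simplex? If not, what is the exact condition?
\item[Q2.] When MMA fails, can some other weight choice succeed?
\end{itemize}
The following informal example shows what to expect. Theorem \ref{thm:exp} makes it rigorous.

\begin{exam}
Take orthonormal coordinates $y_j=\theta_j+e_j$ with normal errors, $k_m=m$ and $\theta_j=\sqrt n\exp(-j^2)$. Averaging multiplies $y_j$ by $1-a_j$, where $a_j=\sum_{m<j}w_m$ is nondecreasing in $j$. About $J=(\log n/2)^{1/2}$ coordinates lie above the noise level, and $\xi_n\approx\sigma^2J$. If $e_j>0$, the choice $a_j=e_j/y_j$ removes the $j$th error entirely. These values grow so quickly with $j$ that monotonicity costs almost nothing. Half of the errors are positive, so $L_n^*\approx\xi_n/2$. The data, however, carry almost no information on the signs of the errors unless the $\theta_j$ are known.
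\end{exam}

\section{Main Results}\label{sec:main}

\subsection{Regularity Conditions}

\begin{condition}\label{c1}
$\xi_n\to\infty$, and $E|e_i|^{2p}<\infty$ for some $p>2$.
\end{condition}
\begin{condition}\label{c2}
$k_M(\hat\sigma^2-\sigma^2)^2=o_p(\xi_n)$.
\end{condition}
\begin{condition}\label{c3}
Either the errors are normal, or $\max_i(P_M)_{ii}\to0$.
\end{condition}

Condition \ref{c1} combines Hansen's assumption on $\xi_n$ with the moment assumption of \citet{xz}. Condition \ref{c2} is an in-probability version of a condition of \citet{ply}. The usual estimator $\|(I-P_M)y\|^2/(n-k_M)$ satisfies it if $k_M=o(n)$ and $\|\mu\|^2=O(n)$, because its error is $O_p(b_M/n+n^{-1/2})$ and $b_M\le\xi_n$. Condition \ref{c3} is not needed for our sufficient conditions.

\subsection{Asymptotic Loss Optimality}

Let $T=(t_1,\dots,t_J)$ be a finite list of positive numbers, and let $V$ be a real function on $T$. Define
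\begin{equation}\label{eq:G}
\|u\|_T^2=\sum_{i,j}u_iu_j(t_i\wedge t_j),\qquad
G(V,T)=\max_{u\in[0,\infty)^J}\Big\{2\sum_iu_iV(t_i)-\|u\|_T^2\Big\},
\end{equation}
with $G(V,\emptyset)=0$. Repeated entries do not change $G$. For a standard Brownian motion $W$, put
\[
\delta(T)=E\,G(W,T),\qquad N(T)=\#\{i\in\mathbb Z: T\cap[2^i,2^{i+1})\ne\emptyset\}.
\]
Thus $\delta(T)$ is the statistical dimension \citep{almt} of the cone generated by the functions $1_{[0,t]}$, $t\in T$, and $N(T)$ counts dyadic scales. Below, $W_1,W_2$ are standard Brownian motions and $Z_0\sim N(0,1)$, all independent.

\begin{lemma}\label{lem:delta}
\begin{itemize}
\item[(i)] $\delta$ is scale invariant, increasing and subadditive under unions. Moreover, $\delta(T)\le|T|/2$ and $N(T)/24\le\delta(T)\le2N(T)$.
\item[(ii)] If $T,T'$ have length $J$ and $\max_i|t_i'/t_i-1|\le\epsilon\le1/2$, then $|\delta(T)-\delta(T')|\le CJ\sqrt\epsilon$ for an absolute constant $C$.
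\item[(iii)] If the entries of $T$ are distinct, then
\[
\delta(T)=\sum_{t\in T}\Pr\Big\{Z_0>\max_{s\in T\cup\{0\},\,s<t}W_1\Big(\frac s{t-s}\Big)+\max_{s\in T\cup\{\infty\},\,s>t}W_2\Big(\frac t{s-t}\Big)\Big\}.
\]
\end{itemize}
\end{lemma}

We apply $\delta$ to the large biases and to the dimensions:
\[
\cB_n=\{b_m:b_m>\xi_n\},\quad \cK_n=\{k_1,\dots,k_M\},\quad
\Delta_n=\sigma^2\delta(\cB_n),\quad H_n=2\sigma^2\delta(\cK_n).
\]

\begin{theorem}\label{thm:main}
Assume Conditions \ref{c1}--\ref{c3}.
\begin{itemize}
\item[(i)] $\limsup_n\Delta_n/\xi_n\le1/2$, and $L_n^*=(\xi_n-\Delta_n)\{1+o_p(1)\}$.
\item[(ii)] Both $L_n(\hat w)$ and $R_n(\hat w)$ equal $(\xi_n+H_n)\{1+o_p(1)\}$.
\end{itemize}
Consequently,
\begin{equation}\label{eq:ratio}
\frac{L_n(\hat w)}{L_n^*}=\frac{\xi_n+H_n}{\xi_n-\Delta_n}\{1+o_p(1)\}.
\end{equation}
\end{theorem}

The two corrections mirror each other. The loss minimizer gains $\Delta_n$ through small weights on models that are far too small. The Mallows criterion loses $H_n$ through small weights on models that are far too large. With Lemma \ref{lem:delta}(i), this answers Q1.

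\begin{corollary}\label{cor:iff}
Under Conditions \ref{c1}--\ref{c3}, MMA is asymptotically loss optimal if and only if
\begin{equation}\label{eq:iff}
N(\cB_n)+N(\cK_n)=o(\xi_n).
\end{equation}
Sufficiency holds under Conditions \ref{c1}--\ref{c2} alone.
\end{corollary}

The left side of \eqref{eq:iff} is at most $2M$. Since $\log x\le x-1$, it is also $O\{\psi_n/(1+\log M)^2\}$. Thus \eqref{eq:iff} is implied by each of the conditions $M^2=o(\xi_n)$ and $\psi_n=o(\xi_n)$.

\subsection{The Best Attainable Loss Ratio}

The term $H_n$ can be removed by changing the criterion. The next two theorems show that $\Delta_n$ is of a different nature.

\begin{theorem}\label{thm:trade}
Assume Conditions \ref{c1}--\ref{c3}. Let $\tilde w$ be any random weights, which may depend on $\mu$ and $e$.
\begin{itemize}
\item[(i)] If $\tilde w$ is risk optimal, then $L_n(\tilde w)/L_n^*=\xi_n/(\xi_n-\Delta_n)+o_p(1)$.
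\item[(ii)] If $\tilde w$ is loss optimal, then $R_n(\tilde w)/\xi_n=1+\Delta_n/\xi_n+o_p(1)$.
\item[(iii)] The weights $\check w$ are risk optimal.
\end{itemize}
In particular, weights that are both loss and risk optimal exist if and only if $N(\cB_n)=o(\xi_n)$.
\end{theorem}

A rule designed for one particular mean can compute the loss minimizer at that mean. A lower bound for all rules must therefore allow the mean to vary, as in the H\'ajek--Le Cam theory. Let $J=\#\{m:b_m>\xi_n^{3/2}/\sigma\}$ and $P_0=0$. Let $\lambda_n\to\infty$, as slowly as desired, with $\lambda_n=O(\xi_n^{1/8})$.

\begin{theorem}\label{thm:lower}
Let the errors be normal and let $\xi_n\to\infty$. Replace $\mu$ by $\mu+h$, where $h\sim N(0,\lambda_n^2\sigma^2P_J)$ is independent of $e$, and mark the resulting quantities by a superscript $h$. Then $\xi_n^h=\xi_n+o_p(\xi_n)$ and $\Delta_n^h=\Delta_n+o_p(\xi_n)$. For any weights $\tilde w$ computed from $y=\mu+h+e$, even with knowledge of $\mu$ and $\sigma$,
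\begin{equation}\label{eq:lower}
\frac{L_n^h(\tilde w)}{\min_{\cW_n}L_n^h}\ge\frac{\xi_n}{\xi_n-\Delta_n}-o_p(1).
\end{equation}
Here probabilities refer to both $h$ and $e$.
\end{theorem}

The perturbation moves each of the first $k_J$ coefficients by about $\lambda_n$ standard errors. In this local sense, $\xi_n/(\xi_n-\Delta_n)$ is the best loss ratio available at each mean, and $\check w$ attains it. This answers Q2.

\section{Exponential Decay and Autoregressions}\label{sec:apps}

\subsection{Regression with Decaying Coefficients}

Put $d(0)=1/2$, $d(1)=0$, and, for $0<\rho<1$,
\[
d(\rho)=\Pr\Big\{Z_0>\sup_{j\ge1}W_1\Big(\frac{\rho^{2j}}{1-\rho^{2j}}\Big)+\sup_{j\ge1}W_2\Big(\frac{\rho^{2j}}{1-\rho^{2j}}\Big)\Big\}.
\]

\begin{theorem}\label{thm:exp}
Let $k_m=m$ and $b_M=O(1)$. Suppose that $b_m=n\bar b_m\{1+o(1)\}$ uniformly in $m\le M$, where $\bar b_m\downarrow0$ is a fixed positive sequence with $\bar b_{m+1}/\bar b_m\to\rho^2$ and $\rho\in[0,1]$. Then $\xi_n\to\infty$ and $\Delta_n/\xi_n\to d(\rho)$.

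For $0<\rho<1$ we have $(1-\rho)/\{2(1+\rho)\}\le d(\rho)<1/2$. If, in addition, Conditions \ref{c1}--\ref{c3} hold and $\log M/\log n\to\kappa$, then
\begin{equation}\label{eq:exp}
\frac{L_n(\check w)}{L_n^*}\to_p\frac1{1-d(\rho)},\qquad
\frac{L_n(\hat w)}{L_n^*}\to_p\frac{1+2\kappa\log(1/\rho)}{1-d(\rho)}.
\end{equation}
\end{theorem}

For instance, take normal errors, orthogonal covariates of norm $\sqrt n$, coefficients $\beta_j=2^{-j}$, and $M$ of order $n^{1/3}$. All candidates are misspecified and $\xi_n\to\infty$, yet the loss ratio of MMA converges to a constant larger than $1.75$. Table \ref{tab} summarizes the three regimes. Its last row shows that the bound $2$ is sharp.

\begin{table}[ht]
\centering
\caption{Limiting loss ratio of risk optimal weights in the setting of Theorem \ref{thm:exp}, under Conditions \ref{c1}--\ref{c3}.}\label{tab}
\begin{tabular}{llc}
\toprule
Decay & Example & Limit\\
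\midrule
Subexponential ($\rho=1$) & $\beta_j=\exp(-\sqrt j)$ & $1$\\
Exponential ($0<\rho<1$) & $\beta_j=\rho^j$ & $1/\{1-d(\rho)\}$\\
Superexponential ($\rho=0$) & $\beta_j=\exp(-j^2)$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Autoregressions}

Let $y_t=\sum_{j\ge1}\beta_jy_{t-j}+e_t$ be stationary, and let $\mu_t=y_t-e_t$. We observe $y_{1-M},\dots,y_n$. Model $m\le M$ regresses $y=(y_1,\dots,y_n)\tp$ on its first $m$ lags, and $\hat\sigma^2=\|(I-P_M)y\|^2/(n-M)$.

Let $\sigma^2+\bar b_m$ be the error variance of the best linear predictor based on $m$ lags. We define $R_n$, $\xi_n$, $\Delta_n$ and $H_n$ by the earlier formulas with $b_m=n\bar b_m$ and $k_m=m$. Risk optimality now refers to this $R_n$, which is the averaging version of the approximate risk of \citet{shibata}. Besides $L_n$, we consider the prediction loss. This is $n$ times the excess mean squared error of the averaged predictor on an independent copy of the process, given the data.

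\begin{condition}\label{c4}
$\sum_j|\beta_j|<\infty$, and $1-\sum_j\beta_jz^j\ne0$ for $|z|\le1$. The $e_t$ are i.i.d.\ with mean zero, variance $\sigma^2>0$ and a finite fourth moment. Also $M^5/n\to0$.
\end{condition}

\begin{theorem}\label{thm:ar}
Assume Condition \ref{c4}, $\xi_n\to\infty$ and $n\bar b_M=o(\xi_n)$.
\begin{itemize}
\item[(i)] The conclusions of Theorems \ref{thm:main} and \ref{thm:trade} and of Corollary \ref{cor:iff} hold, both for $L_n$ and for the prediction loss.
\item[(ii)] Let the innovations be normal, and let $\Sigma_J$ be the covariance matrix of $J$ consecutive observations. From time $1$ on, add to $(\beta_1,\dots,\beta_J)$ a single independent draw from $N(0,\lambda_n^2\sigma^2\Sigma_J^{-1}/n)$. Then \eqref{eq:lower} holds for all weights computed from the perturbed series.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:arma}
Let $y_t$ be a causal invertible ARMA process whose two polynomials have no common zero and whose moving average polynomial is not constant. Let $1/\rho$ be the smallest modulus of a zero of the latter. Assume Condition \ref{c4} and $M/\log n\to\infty$. Then Theorem \ref{thm:ar} applies, and $\Delta_n/\xi_n$ converges to a constant $d\in(0,1/2)$ that depends only on the process.

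Hence MMA is not loss optimal, and no weights are both loss and risk optimal. If $\log M/\log n\to\kappa$, then \eqref{eq:exp} holds with $d$ in place of $d(\rho)$. If only one zero, of any multiplicity, has modulus $1/\rho$, then $d=d(\rho)$.
\end{corollary}

\section{Concluding Remarks}\label{sec:con}

Under Conditions \ref{c1}--\ref{c3}, the smallest loss and the smallest risk of a nested average agree to first order exactly when the large biases occupy $o(\xi_n)$ scales. When they disagree, the smallest risk is still attained by the loss of a simple rule. Under normal errors, the smallest loss is not attained locally uniformly by any rule. This supports $\xi_n$ as the benchmark for weight choice.

Several questions remain. Our arguments use nestedness and homoskedasticity, and the lower bounds use normality. The restriction $M=o(n^{1/5})$ for autoregressions comes from a Gaussian coupling, and we have not tried to optimize it.

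\setcounter{equation}{0}\setcounter{lemma}{0}\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\section*{Appendix}

We rescale so that $\sigma=1$ and usually drop the subscript $n$. Constants $C$ do not depend on $n$.

\subsection{Technical Lemmas}

For $u\ge0$, the quantity $\|u\|_T$ is the $L^2$ norm of $f_u=\sum_iu_i1_{[0,t_i]}$. All terms in $\|u\|_T^2$ are nonnegative, and $\sum_iu_it_i=\int f_u$. Therefore
\begin{equation}\label{eq:norms}
\sum_iu_i^2t_i\le\|u\|_T^2,\qquad
\sum_iu_i\le\frac{\|u\|_T}{\sqrt{\min T}},\qquad
\sum_iu_it_i\le\|u\|_T\sqrt{\max T}.
\end{equation}
Optimizing over the scale of $u$ gives
\begin{equation}\label{eq:dual}
\sqrt{G(V,T)}=\max\Big\{\sum_iu_iV(t_i):u\ge0,\ \|u\|_T\le1\Big\}.
\end{equation}
It also shows that a maximizer in \eqref{eq:G} satisfies $\sum_iu_iV(t_i)=\|u\|_T^2=G(V,T)$.

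\begin{lemma}\label{lem:G}
\begin{itemize}
\item[(i)] $G(V,T)\le G(V,T\cup T')\le G(V,T)+G(V,T')$.
\item[(ii)] If $\min T^{i+1}\ge\gamma\max T^i$ for all $i$, where $\gamma>1$, then
\[
G\Big(V,\bigcup_iT^i\Big)\ge c_\gamma\sum_iG(V,T^i),\qquad c_\gamma=\frac{\sqrt\gamma-1}{\sqrt\gamma+1}.
\]
\item[(iii)] If $T\subset[2^i,2^{i+1})$, then $G(V,T)\le2^{-i}\max_{t\in T}V(t)_+^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) holds because the cross terms in $\|u\|_T^2$ are nonnegative. Part (iii) follows from \eqref{eq:norms} and \eqref{eq:dual}. For (ii), let $u^i$ be a maximizer on $T^i$. For $i<j$, \eqref{eq:norms} gives
\[
\langle f_{u^i},f_{u^j}\rangle=\Big(\sum_{s\in T^i}u^i_ss\Big)\Big(\sum_{t\in T^j}u^j_t\Big)\le\gamma^{-(j-i)/2}\|f_{u^i}\|\,\|f_{u^j}\|.
\]
The matrix $(\gamma^{-|i-j|/2})$ has row sums at most $1/c_\gamma$. Hence $\|\sum_if_{u^i}\|^2\le c_\gamma^{-1}\sum_iG(V,T^i)$. Now take $u=c_\gamma\sum_iu^i$ in \eqref{eq:G}.
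\end{proof}

\begin{lemma}\label{lem:lln}
Let $T_n\subset(0,\infty)$ be finite, and let $V_n$ be a random function on $T_n\cup\{0\}$ with $V_n(0)=0$. Suppose that, for some $p>2$ and all $s,t\in T_n\cup\{0\}$,
\begin{equation}\label{eq:incr}
E|V_n(t)-V_n(s)|^p\le C|t-s|^{p/2}.
\end{equation}
\begin{itemize}
\item[(i)] $\max_{t\in T_n}|V_n(t)|/(1+t)^{3/5}=O_p(1)$.
\item[(ii)] $E\,G(\pm V_n,T)^{p/2}\le CN(T)^{p/2}$ for every $T\subset T_n$.
\item[(iii)] Suppose also that, for each fixed $j$, the bounded Lipschitz distance between the laws of $(V_n(t_i)/\sqrt{t_i})_{i\le j}$ and $(W(t_i)/\sqrt{t_i})_{i\le j}$ tends to zero uniformly in $t_1,\dots,t_j\in T_n$. If $r_n\to\infty$ and $N(T_n)=O(r_n)$, then $G(V_n,T_n)=\delta(T_n)+o_p(r_n)$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $p/2>1$, the maximal inequality of \citet[Theorem 1]{moricz} turns \eqref{eq:incr} into
\begin{equation}\label{eq:max}
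E\max_{t\in T_n\cap[s,s']}|V_n(t)-V_n(s)|^p\le C(s'-s)^{p/2},\qquad s\in T_n\cup\{0\},\ s'>s.
\end{equation}
Take $s=0$ and $s'=2^{i+1}$. Part (i) follows from $\sum_{i\ge0}2^{ip(1/2-3/5)}<\infty$. Part (ii) follows from Lemma \ref{lem:G}(i),(iii) and Minkowski's inequality.

For (iii), write $N=N(T_n)$ and fix $\epsilon>0$. The first two steps below apply both to $V=V_n$ and to $V=W$, since both satisfy \eqref{eq:incr}.

\emph{Step 1: blocks.} Run through the dyadic intervals periodically, keeping $\ell$ and then discarding $g$. Some shift of this pattern discards at most $Ng/\ell$ occupied intervals. Let $T^1,T^2,\dots$ be the nonempty parts of $T_n$ in the kept runs. There are at most $N$ of them. By Lemma \ref{lem:G} and part (ii),
\[
E\Big|G(V,T_n)-\sum_iG(V,T^i)\Big|\le CN(2^{-g/2}+g/\ell).
\]
Fix $g$ and then $\ell$ so that this is at most $\epsilon N/2$.

\emph{Step 2: discretization.} Split $T^i$ into cells by the powers of $1+\eta$, where $0<\eta<1$. Let $\tilde T^i$ contain the smallest point of each nonempty cell. Moving the mass of $u$ down to these points does not increase its norm. By \eqref{eq:norms} and \eqref{eq:dual},
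\[
0\le\sqrt{G(V,T^i)}-\sqrt{G(V,\tilde T^i)}\le\omega_i/\sqrt{\min T^i},
\]
where $\omega_i$ is the largest oscillation of $V$ within a cell. There are $O(\ell/\eta)$ cells, so by \eqref{eq:max} the right side has $p$th moment at most $C_\ell\eta^{p/2-1}$. By (ii), the variables $G(V,T^i)$ are uniformly integrable. We can therefore fix $\eta$ and a level $\tau$ such that $\phi_i(V)=G(V,\tilde T^i)\wedge\tau$ satisfies
\[
E\Big|G(V,T_n)-\sum_i\phi_i(V)\Big|\le\epsilon N.
\]

\emph{Step 3: two moments.} By \eqref{eq:norms} and \eqref{eq:dual}, $\phi_i$ is a bounded, $2\sqrt\tau$-Lipschitz function of a bounded number of the variables $V(t)/\sqrt t$. Hence $E\phi_i$ and $E\phi_i\phi_j$ differ between $V_n$ and $W$ by $o(1)$, uniformly in $i,j$.

For $W$, the retained variables have correlations $\sqrt{s/t}$ for $s\le t$. There is one variable per cell, so their correlation matrix has bounded row sums. Different $\phi_i$ use different variables. The Gaussian Poincar\'e inequality thus gives $\operatorname{Var}\sum_i\phi_i(W)=O(N)$, and so $\operatorname{Var}\sum_i\phi_i(V_n)=O(N)+o(N^2)$. Altogether,
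\[
E|G(V_n,T_n)-\delta(T_n)|\le2\epsilon N+o(N)+O(\sqrt N).
\]
Divide by $r_n$ and let $\epsilon\to0$.
\end{proof}

For the next three lemmas, assume Condition \ref{c1} and fix a deterministic sequence $r\ge\xi$. Let $w^*$ minimize $R$. Define
\[
F_1=\{m:b_m>r^{3/2}\},\quad F_2=\{m:k_m>r^{3/2}\},\quad T_1=(b_m)_{m\in F_1},\quad T_2=(k_m)_{m\in F_2}.
\]
For $u\in[0,\infty)^M$, put $|u|=\sum_mu_m$ and $x_j(u)=\|(u_m)_{m\in F_j}\|_{T_j}$. By \eqref{eq:risk} and \eqref{eq:norms},
\begin{equation}\label{eq:mass}
x_j(w)^2\le R(w),\qquad \sum_{m\in F_j}u_m\le r^{-3/4}x_j(u).
\end{equation}

\begin{lemma}\label{lem:risk}
The following hold for large $n$.
\begin{itemize}
\item[(i)] $\sum_mw_m^*b_m\le\xi$ and $\sum_mw_m^*k_m\le\xi$.
\item[(ii)] The $k_m$ with $m\in F_1$ and the $b_m$ with $m\in F_2$ are at most $\xi/(1-r^{-1/2})$. In particular, $F_1\cap F_2=\emptyset$ and $|F_1|\le\{1+o(1)\}\xi$.
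\item[(iii)] $R(w)\ge\xi+x_1(w)^2+x_2(w)^2-2r^{-1/4}\{R(w)+r\}$ for all $w\in\cW$.
\item[(iv)] If $u\ge0$ is supported on $F_j$ and $|u|\le1$, then $R(u+(1-|u|)w^*)\le\xi+x_j(u)^2+6|u|\xi$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $R(w)=w\tp\Gamma w$ with $\Gamma_{ml}=b_m\wedge b_l+k_m\wedge k_l\ge0$. The first-order conditions give $(\Gamma w^*)_m=\xi$ on the support of $w^*$. The smallest and the largest index in the support yield (i).

By (i), $w^*$ gives mass at most $r^{-1/2}$ to $F_1$, which is an initial segment of the indices. For $m\in F_1$ we get $\xi\ge\sum_{l\notin F_1}w_l^*k_l\ge(1-r^{-1/2})k_m$. The argument for $F_2$ is symmetric. This proves (ii).

For (iii), let $\omega$ be the mass of $w$ on $F_1\cup F_2$. Dropping nonnegative terms gives $R(w)\ge x_1^2+x_2^2+(1-\omega)^2\xi$. By \eqref{eq:mass}, $2\omega\xi\le4r^{1/4}\sqrt{R(w)}\le2r^{-1/4}\{R(w)+r\}$.

For (iv), part (ii) gives $u\tp\Gamma u\le x_j(u)^2+2|u|^2\xi$, and part (i) gives $u\tp\Gamma w^*\le2|u|\xi$.
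\end{proof}

Next define
\[
V_1(b_m)=\mu\tp(I-P_m)e,\qquad V_2(k_m)=e\tp P_me-k_m.
\]
The first definition is consistent, because $b_m=b_l$ implies $P_m\mu=P_l\mu$. Put
\[
X_1(w)=\sum_{m\in F_1}w_mV_1(b_m),\qquad X_2(w)=\sum_{m\in F_2}w_mV_2(k_m),\qquad G_j=G(V_j,T_j).
\]
By \eqref{eq:dual}, $X_j(w)\le x_j(w)\sqrt{G_j}$. Part (i) of the next lemma is in the spirit of the bounds for ordered smoothers of \citet{kneip}.

\begin{lemma}\label{lem:exp}
\begin{itemize}
\item[(i)] We have $X_j(w^*)=o_p(r)$. Uniformly in $w\in\cW$, $\|P(w)e\|^2=O_p\{R(w)\}$ and
\begin{align}
L(w)&=R(w)-2X_1(w)+o_p\{R(w)+r\},\label{eq:L}\\
\cC(w)-\|e\|^2&=R(w)-2X_2(w)+o_p\{R(w)+r\},\label{eq:C}
\end{align}
where \eqref{eq:C} requires Condition \ref{c2}.
\item[(ii)] $G_j=O_p\{N(T_j)\}$ and $G_1=O_p(\xi)$. Uniformly in $w$, $|X_1(w)|\le x_1(w)O_p(\sqrt\xi)$.
\item[(iii)] Under Condition \ref{c3}, $G_1=\delta(T_1)+o_p(r)$. If also $N(\cK)=O(r)$, then $G_2=2\delta(T_2)+o_p(r)$.
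\end{itemize}
\end{lemma}
\begin{proof}
By \citet[Theorem 2]{whittle}, $E|v\tp e|^p\le C\|v\|^p$ and $E|e\tp Be-\tr B|^p\le C\|B\|_F^p$ for all vectors $v$ and matrices $B$. So $V_1$ and $V_2$ satisfy \eqref{eq:incr}. Part (ii) follows from Lemma \ref{lem:lln}(ii) and $|F_1|=O(\xi)$.

(i) By Lemma \ref{lem:lln}(i), there is $\Lambda=O_p(1)$ such that
\begin{equation}\label{eq:Lambda}
|V_j(t)|\le\Lambda(1+t)^{3/5}
\end{equation}
at every argument $t$. Jensen's inequality and Lemma \ref{lem:risk}(i) give $|X_j(w^*)|\le\Lambda(1+\xi)^{3/5}$. Write $P=P(w)$ and $A=I-P$. Direct expansion gives
\begin{align*}
L(w)&=R(w)-2\sum_mw_mV_1(b_m)+Y(w),\\
\cC(w)-\|e\|^2&=R(w)-2\sum_mw_mV_2(k_m)+Y(w)+2(\hat\sigma^2-1)\tr P,
\end{align*}
where $Y(w)=2\mu\tp A^2e+(e\tp P^2e-\tr P^2)$. By nestedness,
\[
\mu\tp A^2e=\sum_{m,l}w_mw_lV_1(b_m\wedge b_l),\qquad
e\tp P^2e-\tr P^2=\sum_{m,l}w_mw_lV_2(k_m\wedge k_l).
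\]
By \eqref{eq:Lambda}, Jensen's inequality and \eqref{eq:risk}, each is at most $\Lambda\{1+R(w)\}^{3/5}$ in absolute value. This bounds $Y(w)$ and $\|Pe\|^2$. In the two linear sums, the terms outside $F_1$ and $F_2$, respectively, contribute at most $\Lambda(1+r^{3/2})^{3/5}=o_p(r)$. Finally, $\tr P\le\{k_MR(w)\}^{1/2}$, so Condition \ref{c2} gives $(\hat\sigma^2-1)\tr P=o_p\{R(w)\}$.

(iii) We check the hypothesis of Lemma \ref{lem:lln}(iii) for $V_1$ on $T_1$ and for $V_2/\sqrt2$ on $T_2$. By a subsequence argument, it suffices to prove joint asymptotic normality along tuples whose Brownian correlation matrices converge.

The process $V_1$ has Brownian covariance, which settles the normal case. Otherwise let $\bar h=\max_i(P_M)_{ii}\to0$. Write $(I-P_m)\mu=(P_M-P_m)\mu+(I-P_M)\mu$ and recall that $b_M\le\xi$. For $m\in F_1$, the entries of $(I-P_m)\mu/\sqrt{b_m}$ are then bounded by $\sqrt{\bar h}+r^{-1/4}\to0$. Lindeberg's theorem applies.

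A linear combination of normalized values of $V_2$ has the form $e\tp Be-\tr B$ with $B=\sum_i\alpha_iP_{m_i}/\sqrt{k_{m_i}}$. The operator norm of $B$ tends to zero because $k_{m_i}>r^{3/2}$, and $\|B\|_F^2$ is the corresponding Brownian variance. For normal errors, diagonalize $B$ and apply Lindeberg's theorem. Otherwise $\sum_iB_{ii}^2=O(\bar h)$, so the diagonal is negligible. For symmetric $B$ with zero diagonal and $\|B\|_{\rm op}/\|B\|_F\to0$, \citet[Theorem 5.2]{dejong} gives $e\tp Be/(\sqrt2\|B\|_F)\to_dN(0,1)$. The case $\|B\|_F\to0$ is trivial. To finish, note that $G(V_2,T_2)=2G(V_2/\sqrt2,T_2)$.
\end{proof}

\begin{lemma}\label{lem:min}
Let $j\in\{1,2\}$ and $G_j=O_p(r)$. Suppose that $\Psi(w)=R(w)-2X_j(w)+o_p\{R(w)+r\}$ uniformly on $\cW$. Then $\min\Psi=\xi-G_j+o_p(r)$. Any $\tilde w$ with $\Psi(\tilde w)\le\min\Psi+o_p(r)$ satisfies
\[
R(\tilde w)=\xi+G_j+o_p(r),\qquad x_{3-j}(\tilde w)^2=o_p(r).
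\]
\end{lemma}
\begin{proof}
Let $u$, supported on $F_j$, attain $G_j$. By \eqref{eq:mass}, $|u|=o_p(1)$. So $w=u+(1-|u|)w^*$ lies in $\cW$ with probability tending to one. Lemmas \ref{lem:risk}(iv) and \ref{lem:exp}(i) give $R(w)\le\xi+G_j+o_p(r)$ and $X_j(w)=G_j+o_p(r)$. Hence $\min\Psi\le\xi-G_j+o_p(r)$.

Now evaluate all functions at $\tilde w$. Since $X_j\le\sqrt{RG_j}$, the last bound forces $R=O_p(r)$. Together with Lemma \ref{lem:risk}(iii), it then gives
\[
\xi+x_1^2+x_2^2-o_p(r)\le R\le\xi-G_j+2x_j\sqrt{G_j}+o_p(r).
\]
Therefore $(x_j-\sqrt{G_j})^2+x_{3-j}^2=o_p(r)$, and both bounds on $R$ equal $\xi+G_j+o_p(r)$. Finally, $\Psi(\tilde w)\ge R-2x_j\sqrt{G_j}-o_p(r)=\xi-G_j-o_p(r)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:delta}}

(i) Brownian scaling and Lemma \ref{lem:G}(i) give the first sentence. A single point has $\delta=E(Z_0)_+^2=1/2$, so $\delta(T)\le|T|/2$. Since $E\{\sup_{s\le t}W(s)\}^2=t$, Lemma \ref{lem:G}(iii) gives $\delta(T)\le2N(T)$. For the lower bound, keep one point from every second occupied dyadic interval. Lemma \ref{lem:G}(ii) with $\gamma=2$ gives $\delta(T)\ge c_2N(T)/4\ge N(T)/24$.

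(ii) For $u\ge0$, the value $\|u\|_{T'}^2$ lies between $(1-\epsilon)\|u\|_T^2$ and $(1+\epsilon)\|u\|_T^2$. By \eqref{eq:norms},
\[
\Big|\sum_iu_i\{W(t_i')-W(t_i)\}\Big|\le\Theta\|u\|_T,\qquad \Theta^2=\sum_i\frac{\{W(t_i')-W(t_i)\}^2}{t_i}.
\]
Here $E\Theta^2\le\epsilon J$. Now \eqref{eq:dual}, Minkowski's inequality and $\delta\le J/2$ give $|\sqrt{\delta(T)}-\sqrt{\delta(T')}|\le C\sqrt{\epsilon J}$, and the claim follows.

(iii) The maximizing $f_u$ is the projection of the standardized increments of $W$ on a simplicial cone, and $G=\|f_u\|^2$. By Stein's identity, $\delta(T)$ is the expected divergence of this projection. That is the expected number of $t$ with $u_t>0$ \citep{mw}.

As usual in isotonic regression, $f_u$ is the positive part of the slope of the least concave majorant of the points $(s,W(s))$, $s\in T\cup\{0\}$. So $u_t>0$ exactly when every chord ending at $t$ has a slope that is positive and exceeds the slope of every chord starting at $t$.

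Rescale to $t=1$ and put $Z_0=W(1)$. Comparing covariances shows that the chord slopes are jointly distributed as
\[
Z_0-W_1\{s/(1-s)\}\quad(s<1),\qquad W_2\{1/(s-1)\}\quad(s>1).
\]
The term $s=\infty$ in the formula expresses the positivity requirement. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:iff}}

(i) Take $r=\xi$. Lemma \ref{lem:min} with $\Psi=L$ gives $L^*=\xi-G_1+o_p(\xi)$. The elements of $\cB$ outside $T_1$ lie in $(\xi,\xi^{3/2}]$. So Lemma \ref{lem:delta}(i) gives
\begin{equation}\label{eq:Delta}
\Delta=\delta(T_1)+O(\log\xi)\le|F_1|/2+O(\log\xi).
\end{equation}
Lemmas \ref{lem:risk}(ii) and \ref{lem:exp}(iii) now prove (i). Condition \ref{c2} was not used.

(ii) Take $r=\xi+N(\cK)$, which has the same order as $\xi+H$. Lemma \ref{lem:min} with $\Psi=\cC-\|e\|^2$ gives $R(\hat w)=\xi+G_2+o_p(r)$ and $x_1(\hat w)^2=o_p(r)$. By Lemma \ref{lem:exp}(ii), $X_1(\hat w)=o_p(r)$, so \eqref{eq:L} gives $L(\hat w)=R(\hat w)+o_p(r)$. Since $\delta(\cK)=\delta(T_2)+O(\log r)$, Lemma \ref{lem:exp}(iii) gives $G_2=H+o_p(r)$.

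By \eqref{eq:ratio}, loss optimality is equivalent to $\Delta+H=o(\xi)$. By Lemma \ref{lem:delta}(i), this is \eqref{eq:iff}. Without Condition \ref{c3}, \eqref{eq:iff} and Lemma \ref{lem:exp}(ii) still give $G_1,G_2=o_p(\xi)$. The arguments above then show that $L^*/\xi$ and $L(\hat w)/\xi$ both tend to one. \qed

\subsection{Proof of Theorem \ref{thm:trade}}

Take $r=\xi$. If $\tilde w$ is risk optimal, Lemma \ref{lem:risk}(iii) gives $x_1(\tilde w)^2=o_p(\xi)$. Then $L(\tilde w)=\xi+o_p(\xi)$ by Lemma \ref{lem:exp}, which proves (i). Part (ii) is Lemma \ref{lem:min} with $\Psi=L$, since $G_1=\Delta+o_p(\xi)$.

For (iii), note that $\sum_mw_mk_m^{2/3}\le\tr P(w)$. As in Lemma \ref{lem:exp}, we may thus replace $\hat\sigma^2$ by $1$ in the added penalty. Up to a term free of $w$, the modified criterion is
\[
R(w)-2X_2(w)+2\sum_mw_mk_m^{2/3}+o_p\{R(w)\}.
\]
By \eqref{eq:Lambda}, with probability tending to one, $|V_2(k_m)|\le k_m^{2/3}$ for all $m\in F_2$. The criterion is therefore at least $\{1-o_p(1)\}R(w)$, uniformly in $w$. At $w^*$ it equals $\xi+o_p(\xi)$, because $\sum_mw_m^*k_m^{2/3}\le\xi^{2/3}$ by Lemma \ref{lem:risk}(i). This proves (iii). The last assertion follows from (i), (iii) and Lemma \ref{lem:delta}(i). \qed

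\subsection{Proof of Theorem \ref{thm:lower}}

Take $r=\xi$, so that $F_1=\{1,\dots,J\}$. If $J=0$, then $h=0$ and the sums below are empty. The rank of $P_J$ is $O(\xi)$, so $\|h\|=O_p(\xi^{5/8})$.

For $m\ge J$ we have $b_m^h=b_m$. For $m<J$ we have $|\sqrt{b_m^h}-\sqrt{b_m}|\le\|h\|$ and $\sqrt{b_m}>\xi^{3/4}$. Thus all biases change by a factor $1+o_p(1)$, uniformly in $m$. Consequently $R^h/R\to_p1$ uniformly on $\cW$. Lemma \ref{lem:delta}(ii) and the argument for \eqref{eq:Delta} give $\Delta^h=\Delta+o_p(\xi)$.

The earlier results hold along every deterministic sequence $h$ of order $\xi^{5/8}$. By conditioning, they hold for the random $h$. Hence $\min L^h=\xi-\Delta+o_p(\xi)$. Since $b_m^h\le\xi^{3/2}$ for $m>J$, the proof of \eqref{eq:L} also gives
\[
L^h(w)=R(w)-2\sum_{m\le J}w_m(\mu+h)\tp(I-P_m)e+o_p\{R(w)\}.
\]
Put $\omega=\sum_{m\le J}w_m$ and $v(w)=\sum_{m\le J}w_m(P_J-P_m)\mu$. The sum in the last display equals
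\[
v(w)\tp P_Je+\omega\mu\tp(I-P_J)e+\sum_{m\le J}w_mh\tp(P_J-P_m)e.
\]
We have $\|v(w)\|^2+\omega^2b_J=x_1(w)^2\le R(w)$. The second term is therefore $\sqrt{R(w)}\,O_p(1)$. The third is bounded by $\omega\|h\|\|P_Je\|=\sqrt{R(w)}\,O_p(\xi^{3/8})$. So, uniformly in $w$,
\begin{equation}\label{eq:Lh}
L^h(w)=R(w)-2v(w)\tp P_Je+o_p\{R(w)\}.
\end{equation}

Given $y$, the vector $P_Je$ is normal with covariance at most $P_J$ and mean $P_J(y-\mu)/(1+\lambda^2)$. This mean has expected squared norm $O(\xi/\lambda^2)=o(\xi)$. Because $v(\tilde w)$ is a function of $y$,
\[
|v(\tilde w)\tp P_Je|\le\|v(\tilde w)\|\{o_p(\sqrt\xi)+O_p(1)\}=o_p\{R(\tilde w)\}.
\]
Thus $L^h(\tilde w)=R(\tilde w)\{1+o_p(1)\}\ge\xi\{1-o_p(1)\}$, which proves \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{thm:exp}}\label{app:exp}

Fix $m$. Any $w$ has mass at least $1/2$ either on the models up to $m$ or on those beyond $m$. Hence $\xi\ge\{1+o(1)\}(n\bar b_m\wedge m)/4$, and $\xi\to\infty$.

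\emph{Step 1: a limit for $\delta_J=\delta(\bar b_1,\dots,\bar b_J)$.} Suppose that, for every $\ell$, the sequence $\delta(\bar b_{m+1},\dots,\bar b_{m+\ell})$ has a Ces\`aro limit $A_\ell$ in $m$. Cut the indices into windows of length $\ell$, apply subadditivity, and average over the $\ell$ shifts. This gives $\limsup_J\delta_J/J\le A_\ell/\ell$. Suppose further that
\begin{equation}\label{eq:geo}
\bar b_{m+i}\le C\rho_1^i\bar b_m\quad\text{for all }m,i\ge1\text{ and some }\rho_1<1.
\end{equation}
Separate the windows by gaps of length $g$, apply Lemma \ref{lem:G}(ii) with $\gamma=\rho_1^{-g}/C$, and average over the shifts again. For large $g$ we get $\liminf_J\delta_J/J\ge c_\gamma A_\ell/(\ell+g)$. Letting $\ell\to\infty$ and then $g\to\infty$ yields
\begin{equation}\label{eq:d}
d:=\lim_J\delta_J/J=\lim_\ell A_\ell/\ell=\inf_\ell A_\ell/\ell.
\end{equation}
The choice $\ell=1$, for which $A_1=1/2$, shows that $d>0$.

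\emph{Step 2: the size of $\xi$.} Take $r=\xi$ and $J=|F_1|\le\{1+o(1)\}\xi$. Under \eqref{eq:geo}, model $M\wedge\lceil J+C\log\xi\rceil$ has bias $O(1)$. So $\xi\le J+O(\log\xi)$, and $J\sim\xi$. By \eqref{eq:Delta}, Lemma \ref{lem:delta}(ii) and \eqref{eq:d}, $\Delta/\xi\to d$.

If moreover $\log\bar b_m\sim2m\log\rho$ with $0<\rho<1$, then $\xi=O(\log n)$. The inequalities $b_J>\xi^{3/2}\ge b_{J+1}$ then give
\begin{equation}\label{eq:xi}
\xi\sim J\sim\frac{\log n}{2\log(1/\rho)}.
\end{equation}

\emph{Step 3: the three cases.} If $\rho=1$, Lemma \ref{lem:delta}(ii) gives $A_\ell=1/2$. So $\delta_J=o(J)$ as $J\to\infty$, and \eqref{eq:Delta} and Lemma \ref{lem:delta}(ii) give $\Delta=o(\xi)$.

If $\rho<1$, then \eqref{eq:geo} holds. For $\rho=0$, Lemma \ref{lem:G}(ii) gives $A_\ell=\ell/2$, so $d=1/2$. For $0<\rho<1$ we have $A_\ell=\delta(\rho^2,\dots,\rho^{2\ell})$. In Lemma \ref{lem:delta}(iii), the terms far from both ends of this list converge to $d(\rho)$. So $d=d(\rho)$.

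Lemma \ref{lem:G}(ii) with $\gamma=\rho^{-2}$ gives the stated lower bound on $d(\rho)$. The strict upper bound holds because the two suprema are nonnegative and not almost surely zero.

Finally, the cone of nonnegative nonincreasing sequences in $\mathbb R^M$ has statistical dimension $\frac12\sum_{m\le M}m^{-1}$ \citep{almt}. Hence $H=\log M+O(1)$. Now \eqref{eq:exp} follows from \eqref{eq:xi} and Theorems \ref{thm:main} and \ref{thm:trade}. \qed

\subsection{Proof of Theorem \ref{thm:ar}}

\emph{Step 1: three estimates.} By Wiener's lemma, $y_t$ is a causal moving average of $e_t$ with absolutely summable coefficients. Its spectral density is bounded above and away from zero. Also $\xi\le b_M+M$, so $\xi=O(M)$.

Let $u_t=D(y_{t-1},\dots,y_{t-M})\tp$ be the population Gram--Schmidt orthonormalization of the lags. The matrix $D$ is lower triangular with bounded operator norm. Let $U$ have rows $u_t\tp/\sqrt n$, and put $\theta=\sqrt n\,E(\mu_tu_t)$. Then $\mu=U\theta+q$, where
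\[
E\|q\|^2=b_M,\qquad \sum_{m<j\le M}\theta_j^2=b_m-b_M.
\]
Put $\Omega=U\tp U-I$. We claim that, for some $Z\sim N(0,I_M)$ on an enlarged probability space,
\begin{equation}\label{eq:three}
\|\Omega\|_F=o_p(M^{-1/2}),\qquad\|U\tp e-Z\|=o_p(1),\qquad\|q\|^2=o_p(\xi).
\end{equation}
The last bound is immediate. The sample autocovariances have variance $O(1/n)$ uniformly in the lags. Hence $E\|\Omega\|_F^2=O(M^2/n)$, which gives the first bound.

For the second we use the coupling of \citet{cmu}. Let $s_t\in\mathbb R^M$ be martingale differences with conditional covariances $Q_t$ and $\sum_tEQ_t=I$. Put $\varrho=\sum_tE(\|s_t\|^3+\|Q_t^{1/2}Z_t'\|^3)$, with independent standard normal vectors $Z_t'$. For each $\eta>0$ there is a standard normal $Z$ such that
\[
\Pr\Big(\Big\|\sum_ts_t-Z\Big\|>\eta\Big)\le C\Big(\frac{M\varrho}{\eta^3}\Big)^{1/3}+C\Big(\frac{M\,E\|\sum_tQ_t-I\|_{\rm op}}{\eta^2}\Big)^{1/3}.
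\]
For $s_t=u_te_t/\sqrt n$ we have $\varrho=O(M^{3/2}/\sqrt n)$ and $\sum_tQ_t-I=\Omega$. Since $M^5/n\to0$, the bound vanishes when $\eta\to0$ slowly enough.

\emph{Step 2: comparison with a normal regression.} Consider the regression in $\mathbb R^{M+1}$ with mean $(\theta,\sqrt{b_M})$, standard normal errors whose first $M$ entries are $Z$, known variance, and coordinate projections. The earlier proofs apply to it, as they never use the length of the response vector. Its risk function is $R$. Let $A$ now denote the $M\times M$ diagonal matrix with entries $a_j=\sum_{m<j}w_m$. Its loss and, up to a term free of $w$, its criterion are
\[
L^\circ=\|A\theta-(I-A)Z\|^2+b_M,\qquad
\cC^\circ=\|A\theta\|^2+2\theta\tp A^2Z-Z\tp(I-A^2)Z+2\tr(I-A).
\]
Uniformly in $w$, we have $\|A\theta\|^2\le R$, and $\|(I-A)Z\|^2=O_p(R)$ by Lemma \ref{lem:exp}(i).

Write $U=\Phi S$, where $\Phi$ has orthonormal columns and $S$ is upper triangular with positive diagonal. This is possible with probability tending to one. Using $S_{jj}-1\ge\log S_{jj}$, we get for $\|\Omega\|_{\rm op}\le1/2$
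\[
\|S-I\|_F^2=\tr\Omega-2\sum_j(S_{jj}-1)\le\tr\Omega-\log\det(I+\Omega)\le\|\Omega\|_F^2.
\]
Put $z=\Phi\tp(e+q)=S^{-\top}U\tp e+\Phi\tp q$. By \eqref{eq:three}, $\|z-Z\|=o_p(\sqrt\xi)$ and $\|z\|=O_p(\sqrt M)$. Since $S-I$ is upper triangular and $a_j$ is nondecreasing, the Cauchy--Schwarz inequality applied to each row gives
\[
\|A(S-I)\theta\|\le\|S-I\|_F\|A\theta\|=o_p(\sqrt{R/M}).
\]
The first $m$ columns of $\Phi$ span model $m$. Hence
\[
\mu-P(w)y=\Phi\{AS\theta-(I-A)z\}+q,
\]
and therefore $L=L^\circ+o_p(R)$ uniformly in $w$.

Up to a term free of $w$, the criterion $\cC$ is obtained from $\cC^\circ$ by replacing $(\theta,Z)$ by $(S\theta,z)$ and multiplying the penalty by $\hat\sigma^2$. The preceding bounds, with $\|(I-A^2)Z\|\le2\|(I-A)Z\|$, show that each of the first three terms changes by $o_p(R)$. Further, $\|(I-P_M)y\|=\|e\|+O_p(\sqrt M)$, so $M(\hat\sigma^2-1)^2=O_p(M^2/n)$. Thus Condition \ref{c2} holds, and the penalty also changes by $o_p(R)$.

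If $P(w)y=Uc$, the prediction loss is $\|c-\theta\|^2+b_M$, whereas $L=\|U(\theta-c)+q\|^2$. By \eqref{eq:three}, these differ by $o_p(R)$ uniformly in $w$.

Both losses and the criterion therefore satisfy the expansions \eqref{eq:L} and \eqref{eq:C} of the normal regression. The proofs of Theorems \ref{thm:main} and \ref{thm:trade} and Corollary \ref{cor:iff} use them only through these expansions. This proves (i).

\emph{Step 3: the lower bound.} The change in the coefficients can be written as $D\tp h/\sqrt n$, where $h\sim N(0,\lambda^2I_J)$ is padded with zeros and is independent of $(e,Z)$. Condition on a sequence $h$ of order $\xi^{5/8}$. The change then has $\ell^1$ norm $O(\epsilon)$, where $\epsilon=M^{9/8}/\sqrt n$.

The perturbed series satisfies $y^h=y+\mathcal Ey^h$. Here $\mathcal E$ convolves with the change in the coefficients, restricts to $t\ge1$, and applies the moving average filter. Its norm on $\ell^2(\mathbb Z)$ is $O(\epsilon)$. The Neumann series therefore gives, for every square summable sequence $c$,
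\[
\operatorname{Var}\sum_tc_ty_t^h\le C\|c\|^2,\qquad
\operatorname{Var}\sum_tc_t(y_t^h-y_t)\le C\epsilon^2\|c\|^2.
\]
Form $U^h$ and $q^h$ by applying the filters that define $U$ and $q$ to $y^h$. Then $\mu^h=U^h(\theta+h)+q^h$. The filter defining $q_t$ has squared norm $O(\bar b_M)$, so $E\|q^h\|^2=O(b_M)$. Also
\[
E\|(U^h-U)\tp e\|^2=E\|U^h-U\|_F^2=O(M\epsilon^2)=o(1/M).
\]
So \eqref{eq:three} holds for the perturbed series, with the same $Z$.

By Step 2, $L^h$ agrees up to $o_p(R)$ with the loss of the normal regression in which $\theta$ is replaced by $\theta+h$. The proof of Theorem \ref{thm:lower} now gives $\min L^h=\xi-\Delta+o_p(\xi)$. It also gives \eqref{eq:Lh}, with $P_Je$ replaced by $(U_J^h)\tp e$, where $U_J^h$ consists of the first $J$ columns of $U^h$.

Condition on the whole path $(y_t^h)_{t\le n}$. Its part before time $1$ does not depend on $h$. The likelihood of $h\in\mathbb R^J$ is thus proportional to $\exp(h\tp s-h\tp Qh/2)$, where $Q=(U_J^h)\tp U_J^h$ and $s=Qh+(U_J^h)\tp e$ are functions of the path. The posterior of $h$ is normal with precision $Q+\lambda^{-2}I$ and mean $(Q+\lambda^{-2}I)^{-1}s$.

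Hence $(U_J^h)\tp e=s-Qh$ is conditionally normal. Its covariance is at most $Q$, and $\|Q\|_{\rm op}=O_p(1)$. Its mean is $\lambda^{-2}E(h\mid\text{path})$, whose expected squared norm is at most $J/\lambda^2=o(\xi)$. The last paragraph of the proof of Theorem \ref{thm:lower} now applies and proves (ii). \qed

\subsection{Proof of Corollary \ref{cor:arma}}

The series $1-\sum_j\beta_jz^j$ is the ratio of the autoregressive to the moving average polynomial. Partial fractions give
\[
\beta_j=j^\nu\rho^j\Big\{\sum_lc_l\zeta_l^j+o(1)\Big\}.
\]
Here $\nu\ge0$ is an integer, the finitely many $\zeta_l$ are distinct points of the unit circle, and $c_l\ne0$. Nonreal terms occur in conjugate pairs. Let $\mathbb G$ be the compact group generated by $\zeta=(\zeta_l)_l$. For $\omega\in\mathbb G$, put
\[
Y_\omega=\sum_{i\ge1}\rho^i\Big(\sum_lc_l\omega_l\zeta_l^i\Big)y_{-i}.
\]
Let $\chi(\omega)$ be the $L^2$ distance from $Y_\omega$ to the closed span of $y_0,y_1,\dots$. The function $\chi$ is continuous. By the Vandermonde determinant, the coefficients of $Y_\omega$ do not all vanish. Since the spectral density is bounded below, $\chi$ is positive.

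By stationarity, $\sqrt{\bar b_m}$ is the distance from $\sum_{i\ge1}\beta_{m+i}y_{-i}$ to the span of $y_0,\dots,y_{m-1}$. After division by $m^\nu\rho^m$, this variable differs from $Y_{\zeta^m}$ by $o(1)$ in $L^2$. By Dini's theorem, the distances from $Y_\omega$ to these finite spans converge to $\chi(\omega)$ uniformly on $\mathbb G$. Hence
\[
\bar b_m=m^{2\nu}\rho^{2m}\{\chi(\zeta^m)^2+o(1)\}.
\]
This gives \eqref{eq:geo}, $\log\bar b_m\sim2m\log\rho$ and $n\bar b_M\to0$. As in Appendix \ref{app:exp}, $\xi\to\infty$. So Theorem \ref{thm:ar} applies.

By Lemma \ref{lem:delta}(ii), $\delta(\bar b_{m+1},\dots,\bar b_{m+\ell})=\varphi_\ell(\zeta^m)+o(1)$, where
\[
\varphi_\ell(\omega)=\delta\big(\rho^{2i}\chi(\omega\zeta^i)^2:1\le i\le\ell\big)
\]
is continuous on $\mathbb G$. By Weyl's equidistribution theorem, the Ces\`aro limit $A_\ell$ exists and equals the Haar integral of $\varphi_\ell$. Steps 1 and 2 of Appendix \ref{app:exp} now give $\Delta/\xi\to d>0$ and \eqref{eq:xi}. By Lemma \ref{lem:delta}(iii), $\varphi_2<1$ everywhere, so $d\le A_2/2<1/2$.

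If only one zero has modulus $1/\rho$, then $\zeta=\pm1$ and $\chi$ is constant on $\mathbb G$. In that case $\bar b_{m+1}/\bar b_m\to\rho^2$, and $d=d(\rho)$. The remaining assertions follow from Theorem \ref{thm:ar}(i), \eqref{eq:xi} and $H=\log M+O(1)$. \qed

\end{document}
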